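# On-Policy Learning Without Coverage or Optimism When the Optimal Closed Loop Is Stable

Claude

*Autonomous unpublished manuscript*

## Abstract

Incremental methods such as Action Value Gradient (AVG) see only the states that the current policy visits. General guarantees of global optimality require those states to cover the states of an optimal policy. We show that stability can replace coverage, and we locate the threshold at which it stops doing so.

We study regular nonlinear stochastic control problems with discount $\gamma$ under two conditions. The optimal action value satisfies a Polyak–Łojasiewicz inequality in the actor's output. The optimal closed loop, extended to suboptimal actions by a loss-preserving feedback, amplifies perturbations at rate at most $\lambda$.

If $\gamma\lambda<1$, the on-policy norm of the action value gradient bounds the optimality gap of every differentiable Lipschitz actor. A projected form of AVG therefore becomes globally optimal up to on-policy regression errors. For any finite class $\mathcal M$ of smooth models that contains the truth and whose mixtures have interior optimal actions, greedy planning on a noisy observation needs a number of episodes polynomial in $\log|\mathcal M|$, the state dimension $n$ and the regularity constants.

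At $\gamma\lambda=1$, we give $2^n$ tasks that meet the remaining conditions of the finite-class result and on which every algorithm needs $\exp(\Omega(n^{1/3}))$ samples.

## 1 Introduction

Vasan et al. (2024) showed that a deep actor-critic can learn continuous control from its latest transition alone. Their algorithm, AVG, follows the gradient of the critic at the action just taken. It stores no past states and explores only through the noise of its policy. Their analysis gives approximate stationarity for a minibatch variant with independent samples. It leaves open when such local information leads to a *good* policy.

The standard answer is coverage. A stationary policy is near-optimal if its state distribution dominates that of an optimal policy, or if its approximation error is small on the optimal policy's states (Kakade and Langford 2002, Agarwal et al. 2021, Bhandari and Russo 2024). This says little about robots. With small action noise, two policies occupy nearly disjoint tubes in state space, and the mismatch coefficient is enormous or infinite. Some condition is still needed, since local methods cannot find a hidden sparse reward.

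We show that a dynamical quantity separates these situations. Assume that the optimal action value has no one-step traps, and let $\lambda$ be the expansion rate of the optimal closed loop. Both notions are defined in Sec. 3.

- **Certificates (Sec. 4).** If $\gamma\lambda<1$, a small on-policy action value gradient certifies global optimality for Lipschitz actors. With smooth models and critics, a small on-policy Bellman error does the same for a noisy greedy actor. The learner's own closed loop may be unstable.
- **Learning (Sec. 5).** Projected AVG converges on a single stream, up to on-policy errors. For finite smooth model classes, a greedy planner has no error floor. Its regret over $N$ episodes is $O(\sqrt{nN\log|\mathcal M|})$ when $\gamma\lambda^2<1$, with no rank, eluder or coverage parameter.
- **Sharpness (Sec. 6).** AVG solves every task in a family of reaching problems in polynomial time when $\gamma\lambda<1$. At $\gamma\lambda=1$ no algorithm does.

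The mechanism is one identity. The state gradient of $V^*-V^\pi$ obeys a Bellman equation along the *learner's* trajectories, but with the *optimal* closed loop's Jacobians.

## 2 Background

A state is $s=(x,y)$. Here $x\in\mathbb R^n$, and $y$ is an optional exogenous part such as a goal or a clock. The next state $S'$ has $x'=F(s,a,\omega)$ and $y'=Y(y,\omega)$, where $\omega$ is fresh noise. The reward $r(s,a)$ is bounded. Episodes start from $d_0$. After each observed transition, the episode ends with probability $1-\gamma$, where $\gamma\in(0,1)$. All maps and selections are measurable.

An *actor* $\pi$ maps a state to an output $z$ in a bounded open convex set $\mathcal Z\subset\mathbb R^k$. The action is $A=f(\xi;z)$ for fresh noise $\xi$. For the squashed normal policy of AVG, $z$ lists the means and log standard deviations. Let $\hat{\mathcal H}(z,\xi)$ be the sample entropy, that is, minus the log density of $A$. Let $\mathcal H(z)$ be its mean.

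For an entropy coefficient $\eta\ge0$, define
$$\mathcal BV(s,z)=\mathbb E\big[r(s,A)+\gamma V(S')\mid s,z\big]+\eta\mathcal H(z).$$
The value functions solve $V^\pi(s)=\mathcal BV^\pi(s,\pi(s))$ and $V^*(s)=\sup_z\mathcal BV^*(s,z)$. For a randomized actor we average over its output $Z$. Their means under $d_0$ are $J(\pi)$ and $J^*$. Thus *global optimality* means optimality among all actors that use the given action distribution, whatever their architecture.

Put $q^\pi(s,a)=r(s,a)+\gamma\mathbb E[V^\pi(S')\mid s,a]$. The *action value gradient* is
$$g^\pi(s)=\nabla_z\mathcal BV^\pi(s,z)\big|_{z=\pi(s)}=\nabla_z\mathbb E\big[q^\pi(s,f(\xi;z))+\eta\hat{\mathcal H}(z,\xi)\big]\Big|_{z=\pi(s)}.$$
It is the mean signal that AVG backpropagates into the actor when the critic is exact.

Let $\nu_\pi=(1-\gamma)\sum_t\gamma^t\,\mathrm{Law}(S_t)$. For a function, $\|\cdot\|$ and $\|\cdot\|_\infty$ denote the $L^2$ and $L^\infty$ norms under the occupancy of the actor being discussed. We use $|\cdot|$ for Euclidean and operator norms.

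## 3 The Stability Condition

Define the one-step loss $\Delta(s,z)=V^*(s)-\mathcal BV^*(s,z)\ge0$. Write $F_x=\partial_xF$ and $F_z=\partial_aF\,\partial_zf$.

**Assumption 1 (Regularity).**

1. $F$ is $C^1$ in $(x,a)$ and $\Delta$ is $C^1$ in $(x,z)$, both with bounded derivatives.
2. $f$ and $\hat{\mathcal H}$ are $C^1$ in $z$. One square-integrable function of $\xi$ dominates $|\partial_zf|$, $|\hat{\mathcal H}|$ and $|\nabla_z\hat{\mathcal H}|$. The entropy $\mathcal H$ is $C^2$ with bounded Hessian.
3. For every bounded $\psi$, the map $z\mapsto\mathbb E\psi(A)$ is $C^2$, and
$$|\nabla_z\mathbb E\psi(A)|\le c_1(\mathbb E\psi(A)^2)^{1/2},\qquad|\nabla_z^2\mathbb E\psi(A)|\le c_2\sup|\psi|.\tag{1}$$

The squashed normal satisfies parts 2 and 3, with (1) following from the likelihood-ratio identity. We fix $b$ such that $\mathbb E|F_zv|^2\le b^2|v|^2$ for all $s,z,v$.

**Assumption 2 (No one-step traps).** For some $\mu>0$, we have $2\mu\Delta\le|\nabla_z\Delta|^2$ everywhere.

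A gradient-based actor needs a condition of this kind even in a bandit problem.

**Assumption 3 (Expansion rate $\lambda$).** There is a bounded matrix function $K(s,z)\in\mathbb R^{k\times n}$ with
$$\nabla_x\Delta+K^\top\nabla_z\Delta=0.\tag{2}$$
Let $M=F_x+F_zK$, let $M_t$ be its value at step $t$, and let $\Phi_t=M_{t-1}\cdots M_0$. For every start state, every non-anticipating sequence of outputs, and all $t$ and $v$,
$$\mathbb E|\Phi_tv|^2\le C^2\lambda^{2t}|v|^2.$$

Equation (2) says that answering a state perturbation $dx$ with $dz=K\,dx$ leaves the loss unchanged.

**Example.** Suppose that $\Delta$ is a fixed positive definite quadratic form in $z-z^*(s)$. Then $K=\partial_xz^*$ is the optimal feedback gain. If the output enters the dynamics additively, $M$ is exactly the Jacobian of the optimal closed loop. A non-expansive optimal loop then has $\lambda=1$, however unstable the plant is. Sec. 6 gives a non-quadratic family in which a Lipschitz bound on the optimal closed-loop map implies both Assumptions 2 and 3.

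When $\gamma\lambda<1$, define the following constants.

| Regime | $\iota$ | $c_\lambda$ |
|---|---|---|
| $\gamma\lambda^2<1$ | $1$ | $\dfrac{\sqrt\gamma}{1-\sqrt\gamma\lambda}$ |
| $\gamma\lambda<1<\gamma\lambda^2$ | $\dfrac{2\log(\gamma\lambda)}{\log\gamma}\in(0,1)$ | $\dfrac{\sqrt\gamma\lambda}{\sqrt\gamma\lambda-1}+\dfrac1{1-\gamma\lambda}$ |

If $\gamma\lambda^2=1$, increase $\lambda$ slightly.

In Theorems 2–4, $c$ denotes a constant that may change between lines. It is polynomial in $1/(1-\gamma)$, $c_\lambda$, $1/\mu$, $\eta$ and the bounds in the hypotheses. It has no other dependence on dimension.

## 4 On-Policy Errors Certify Global Optimality

**Theorem 1 (Gradient certificate).** *Suppose Assumptions 1–3 hold with $\gamma\lambda<1$. Let $\pi$ be $C^1$ in $x$, and suppose that $D(s)=K(s,\pi(s))-\partial_x\pi(s)$ satisfies $|D|\le L$. Then $W=V^*-V^\pi$ is $C^1$ in $x$, and*
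$$\nabla W(s)=D(s)^\top g^\pi(s)+\gamma\,\mathbb E\big[M^\top\nabla W(S')\mid s\big].\tag{3}$$
*Moreover,*
$$J^*-J(\pi)\le\Lambda\,\|g^\pi\|_\infty^{2-2\iota}\,\|g^\pi\|^{2\iota},\qquad\Lambda=\frac{(1+bCLc_\lambda)^2}{2\mu(1-\gamma)}.\tag{4}$$

When $\gamma\lambda^2<1$, the bound is simply $\Lambda\|g^\pi\|^2$. It involves neither the optimal policy's state distribution nor the size of the exploration noise.

The second certificate needs no regularity of the greedy actor. Call a function of $(s,z)$ *smooth* if it is $C^2$ in $(x,z)$ with bounded value, gradient and Hessian. Call a model *smooth* if $\mathbb E[r(s,A)\mid s,z]$ and $\mathbb E[V(S')\mid s,z]$ are smooth, uniformly over all measurable $V$ with $|V|\le1$. Smooth rewards and smooth dynamics with additive Gaussian noise are the standard example.

For a bounded critic $Q$, put
$$\bar Q(s,z)=\mathbb E[Q(s,A)\mid s,z]+\eta\mathcal H(z),\qquad\hat V(s)=\sup_z\bar Q(s,z).$$
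Suppose that the supremum is attained at $\hat\pi(s)$ in the open set $\mathcal Z$. The *blurred greedy actor* $\pi_\tau$ outputs $Z=\hat\pi(x+\tau\zeta,y)$, where $\zeta\sim\mathcal N(0,I_n)$.

**Theorem 2 (Bellman error certificate).** *Suppose Assumptions 1–3 hold with $\gamma\lambda<1$, the model and $\bar Q$ are smooth, and $\hat\pi$ exists. Let*
$$\varepsilon(s,a)=Q(s,a)-r(s,a)-\gamma\mathbb E[\hat V(S')\mid s,a].$$
*For $\tau\in(0,1]$, with the norm taken under the occupancy of $\pi_\tau$,*
$$J^*-J(\pi_\tau)\le c\big(n\tau^2+\|\varepsilon\|^{2\iota}/\tau^2\big).$$

## 5 Learning Below the Threshold

### 5.1 AVG on a Single Stream

Let $\Theta$ be a compact convex set with nonempty interior and diameter $D_\Theta$.

**Assumption 4.** Every $\pi_\theta$ satisfies the hypothesis of Theorem 1 with the same $L$. The map $\theta\mapsto\pi_\theta(s)$ is $C^2$, with $|\partial_\theta\pi_\theta|\le c_\pi$ and uniformly bounded second derivatives. The critic $Q_t$ is determined by the history up to and including $S_t$. It is $C^1$ in $a$, and $Q_t$ and $\nabla_aQ_t$ are uniformly bounded.

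At step $t$, projected AVG takes the action $A_t=f(\xi_t;\pi_{\theta_t}(S_t))$ and updates
$$\theta_{t+1}=\Pi_\Theta(\theta_t+\alpha_\pi h_t),\qquad h_t=\nabla_\theta\big[Q_t(S_t,f(\xi_t;\pi_\theta(S_t)))+\eta\hat{\mathcal H}(\pi_\theta(S_t),\xi_t)\big]_{\theta=\theta_t}.$$
Compared with Algorithm 1 of Vasan et al. (2024), this version projects, discounts by termination, and reads the critic before updating it. It omits the running normalizers.

The critic may be a deep network trained by any rule. One concrete choice is *linear TD(0)*. There $Q_t=\phi^\top w_t$ with $|\phi|\le1$, the weights lie in a ball $\mathcal W$, and
$$w_{t+1}=\Pi_{\mathcal W}\Big(w_t+\alpha_Q\big[r(S_t,A_t)+I_t\big(Q_t(S',A')+\eta\hat{\mathcal H}'\big)-Q_t(S_t,A_t)\big]\phi(S_t,A_t)\Big).$$
Here $I_t$ indicates that the episode continues. The action $A'$ is a fresh sample of $\pi_{\theta_t}$ at $S'$, with sample entropy $\hat{\mathcal H}'$.

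Fix any scale $\kappa>0$. Write $\overline{\mathbb E}$ for expectation averaged over $t<T$, and let $G=\sup_{\theta,s}|g^\theta(s)|$. Define three errors, all on-policy:
$$\epsilon_\pi^2=\overline{\mathbb E}\min_{\theta'\in\Theta}\big\|g^{\theta_t}-\kappa\,\partial_\theta\pi_{\theta_t}(\theta'-\theta_t)\big\|^2,$$
$$\epsilon_Q^2=\overline{\mathbb E}\,(Q_t-q^{\theta_t})^2(S_t,A_t),\qquad\epsilon_\phi^2=\overline{\mathbb E}\min_{w\in\mathcal W}\|\phi^\top w-q^{\theta_t}\|^2.$$

**Theorem 3.** *Suppose Assumptions 1–4 hold with $\gamma\lambda<1$, and let $\alpha_\pi\le1$. Then*
$$\overline{\mathbb E}\,[J^*-J(\theta_t)]\le\Lambda G^{2-2\iota}\Big(\epsilon_\pi^2+8\kappa D_\Theta c_\pi c_1\,\epsilon_Q+c\kappa\sqrt{\tfrac1{\alpha_\pi T}+\alpha_\pi}\Big)^{\iota}.$$
*For linear TD(0) with $\alpha_\pi=T^{-3/4}$ and $\alpha_Q=T^{-1/4}$,*
$$\epsilon_Q\le\frac{2\epsilon_\phi}{1-\sqrt\gamma}+cT^{-1/8}.$$

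### 5.2 Finite Model Classes

The error floor disappears under realizability if planning is allowed. Let $\mathcal M$ be a finite class of uniformly smooth models with uniformly bounded rewards, where $|\mathcal M|\ge2$. Assume that every mixture of its members has an optimal output in $\mathcal Z$ at every state.

The *greedy learner* keeps a Bayesian posterior on $\mathcal M$, initially uniform. In each episode it computes the optimal critic of the posterior-averaged model and runs the blurred greedy actor. It then updates the posterior with the episode's last transition.

**Theorem 4.** *Suppose that the true model belongs to such a class and satisfies Assumptions 1–3 with $\gamma\lambda<1$. For $N\ge\log|\mathcal M|$ and $\tau^4=(\log|\mathcal M|/N)^\iota/n$, the actors $\pi_1,\dots,\pi_N$ of the greedy learner satisfy*
$$\frac1N\sum_{j=1}^N\mathbb E[J^*-J(\pi_j)]\le c\sqrt n\,\Big(\frac{\log|\mathcal M|}N\Big)^{\iota/2}.$$

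Only the true model has to satisfy Assumptions 2 and 3.

## 6 The Threshold Is Sharp

**Proposition 1.** *Fix $\gamma$ and $\lambda,L>0$. Among instances of Assumptions 1–3 with $b=C=\mu=1$ and actors with $|D|\le L$, the following hold.*

1. *If $\gamma\lambda^2<1$, the constant $\Lambda$ in (4) cannot be decreased.*
2. *If $\gamma\lambda<1<\gamma\lambda^2$, the exponent $2\iota$ cannot be increased.*
3. *If $\gamma\lambda\ge1$, the gap can stay bounded below while $\|g^\pi\|\to0$ and $\|g^\pi\|_\infty\to1$.*

The failure at $\gamma\lambda=1$ affects every algorithm. Fix $c_0$ and put $R=c_0/(1-\gamma)$. A *reaching task* has a clock $y=t$, coefficient $\eta=0$, and
$$x_0=0,\qquad x'=x+a,\qquad r(x,a)=\rho(x)-\tfrac12|a|^2,\qquad|a|\le R+2.$$
The unknown function $\rho$ is $C^2$, with value, gradient and Hessian bounded by $c_0$.

The set $\mathcal Z$ is the open ball of radius $R+1$, and $f(\xi;z)=z+\sigma\xi$ with $\sigma=n^{-2}$. The coordinates of $\xi$ are independent, with density proportional to $(1-u^2)^3$ on $[-1,1]$. The task has *expansion at most $\lambda$* if it has an optimal actor $z^*$ for which $x\mapsto x+z^*(x)$ is $\lambda$-Lipschitz.

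**Theorem 5.** *Fix $\gamma$.*

*(a) Fix $c_0$ and $\lambda<1/\gamma$. Projected AVG, with a task-independent linear actor and linear TD(0) critic, has average expected gap $O((\log n/n)^\iota)$ after $\mathrm{poly}(n)$ steps on every reaching task with expansion at most $\lambda$.*

*(b) There are $c_0,c'>0$, depending only on $\gamma$, such that for all large $n$ some family of $2^n$ reaching tasks with expansion at most $1/\gamma$ has the following property. Any algorithm that takes at most $\exp(c'n^{1/3})$ steps and outputs a stationary policy has expected gap at least $(1-\gamma)/(4\gamma)$ on some member. This holds even if the algorithm knows the family and has unlimited memory and computation.*

The family in (b) meets every hypothesis of Theorem 4 except $\gamma\lambda<1$, with regularity constants polynomial in $n$ (Lemma 5).

## 7 Conclusion

For regular control problems without one-step traps, on-policy information suffices when the optimal closed loop expands more slowly than the future is discounted. At equality, a hidden reward defeats every algorithm.

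**Limitations and Future Work.** Assumptions 2 and 3 concern the optimal value function, and we have not verified them on robotic benchmarks. Theorem 3 retains approximation errors and does not prove that a deep critic makes $\epsilon_Q$ small. Theorem 4 has no such errors, but it uses exact planning and is not computationally efficient in general. We do not claim that the learning rates or the exponent $1/3$ are optimal. Continuing tasks in which the actor ignores discounting are not covered.

## A Related Theoretical Works

Xiong et al. (2022) and Vasan et al. (2024) prove approximate stationarity for pathwise actor-critic methods. Bhandari and Russo (2024) obtain global optimality from closure of the policy class, a one-step condition and concentrability. Our $\epsilon_\pi$ plays the role of their closure error, and stability replaces concentrability. Cesani et al. (2026) also measure approximation error on-policy, and then pass to the optimal policy by a change of distribution.

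Zhu et al. (2026) and Šiška and Zhang (2026) prove global convergence of entropy-regularized action-gradient flows. Those flows update the policy at every state, whether or not it is visited.

The closest landscape result we know is that of Chen et al. (2024). They derive a Kurdyka–Łojasiewicz inequality in finite horizon from a condition on the optimal action values and an assumed inequality that couples gradients across stages. Here the coupling is computed exactly by (3). Fazel et al. (2018) treat linear quadratic problems with an exciting initial distribution. Reisinger et al. (2023) treat nonlinear diffusions under conditions such as large discounting or strong dissipativity.

Several of our ideas have precedents. Differentiating the Bellman equation underlies value-gradient methods (Heess et al. 2015), where the learner's Jacobians appear. Wang et al. (2023) compare the *current* policy's Lyapunov exponent with the discount rate to study smoothness of the objective. Pfrommer et al. (2022) use incremental stability of an expert in imitation learning. Duan and Wainwright (2024) use different stability conditions to dispense with optimism once an accurate pilot estimate is available.

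The reduction to online estimation in Theorem 4 follows the pattern of Foster et al. (2021). The proof of Theorem 3 uses the Poisson equation (Benveniste et al. 1990), the Moreau envelope (Davis and Drusvyatskiy 2019) and the on-policy TD inequality (Tsitsiklis and Van Roy 1997).

## B Proofs

### B.1 Supporting Lemmas for Proving Theorems 1 and 2

Fix a stationary, possibly randomized actor with state kernel $P$ and occupancy $\nu$. The definition of $\nu$ gives
$$\gamma^t\nu P^t\le\nu.\tag{5}$$
The same holds for the state-action occupancy and its kernel $\mathcal P$. By Jensen's inequality, $\gamma\mathcal P$ therefore has $L^2$ operator norm at most $\sqrt\gamma$. Put $g^*=-\nabla_z\Delta$.

**Lemma 1.** $J^*-J(\pi)\le\|g^*\|^2/(2\mu(1-\gamma))$.

*Proof.* The function $W=V^*-V^\pi$ satisfies $W(s)=\mathbb E\Delta(s,Z)+\gamma PW(s)$. Hence the gap equals $\mathbb E_\nu\Delta/(1-\gamma)$. Apply Assumption 2. ∎

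**Lemma 2.** *Let $W$ be any bounded function that is $C^1$ in $x$ with bounded gradient. Put $U(s,z)=\Delta(s,z)+\gamma\mathbb E[W(S')\mid s,z]$. Then, with expectations conditional on $(s,z)$,*
$$g^*=-\nabla_zU+\gamma\mathbb E[F_z^\top\nabla W(S')],\qquad\nabla_xU=-K^\top\nabla_zU+\gamma\mathbb E[M^\top\nabla W(S')].$$

*Proof.* Dominated convergence gives
$$\nabla_zU=\nabla_z\Delta+\gamma\mathbb E[F_z^\top\nabla W(S')],\qquad\nabla_xU=\nabla_x\Delta+\gamma\mathbb E[F_x^\top\nabla W(S')].$$
The first equation is the first claim. For the second claim, add $K^\top$ times the first equation to the second and use (2). ∎

**Lemma 3.** *Let $\gamma\lambda<1$. For bounded $u$, the equation $p(s)=u(s)+\gamma\mathbb E[M^\top p(S')\mid s]$ has a unique bounded solution. The function $\mathcal Ku(s,z)=\gamma\mathbb E[F_z^\top p(S')\mid s,z]$ is linear in $u$, and*
$$\|\mathcal Ku\|\le bCc_\lambda\|u\|_\infty^{1-\iota}\|u\|^\iota.$$

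*Proof.* Test against unit vectors and apply Cauchy–Schwarz and Assumption 3. This gives
$$\big|\mathbb E[\Phi_t^\top u(S_t)\mid S_0=s]\big|\le C\lambda^t\big(P^t|u|^2(s)\big)^{1/2}.\tag{6}$$
So the series $p=\sum_{t\ge0}\gamma^t\mathbb E[\Phi_t^\top u(S_t)\mid S_0=\cdot]$ converges uniformly and solves the equation. Uniqueness follows by iterating the equation for the difference of two solutions and applying (6).

Similarly, $\|\mathcal Ku\|\le\gamma b\,(\nu P|p|^2)^{1/2}$. Minkowski's inequality, (6) and (5) yield
$$\|\mathcal Ku\|\le bC\sum_{t\ge1}\gamma^t\lambda^{t-1}\min\{\gamma^{-t/2}\|u\|,\ \|u\|_\infty\}.$$
If $\gamma\lambda^2<1$, use the first entry of the minimum and sum the series.

Otherwise $\lambda>1$. We may assume $\|u\|>0$. Choose a real $t_0\ge0$ with $\gamma^{t_0/2}=\|u\|/\|u\|_\infty$. The terms with $t\le t_0$ sum to at most
$$\frac{\|u\|_\infty(\gamma\lambda)^{t_0}}{1-(\sqrt\gamma\lambda)^{-1}}.$$
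The remaining terms sum to at most $\|u\|_\infty(\gamma\lambda)^{t_0}/(1-\gamma\lambda)$. Finally, $(\gamma\lambda)^{t_0}=(\|u\|/\|u\|_\infty)^\iota$. ∎

### B.2 Proof of Theorem 1

The learner's closed loop may be chaotic, so differentiability of $W$ has to be proved. Set $W_0=0$ and
$$U_m(s,z)=\Delta(s,z)+\gamma\mathbb E[W_{m-1}(S')\mid s,z],\qquad W_m(s)=U_m(s,\pi(s)).$$
By induction, each $W_m$ is $C^1$ in $x$ with bounded gradient. Also $W_m\to W$ uniformly.

Let $g_m(s)=-\nabla_zU_m(s,\pi(s))$. We have $\Delta+\gamma\mathbb EW(S')=V^*-\mathcal BV^\pi$. Apply (1) to $\psi(a)=\mathbb E[(W-W_{m-1})(S')\mid s,a]$. It shows that the $g_m$ are uniformly bounded and converge uniformly to $g^\pi$.

The chain rule and Lemma 2 give
$$\nabla W_m=\nabla_xU_m-(\partial_x\pi)^\top g_m=D^\top g_m+\gamma\mathbb E[M^\top\nabla W_{m-1}(S')].$$
Unrolling this recursion,
$$\nabla W_m(s)=\sum_{t<m}\gamma^t\,\mathbb E\big[\Phi_t^\top(D^\top g_{m-t})(S_t)\mid S_0=s\big].\tag{7}$$
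By (6) and $\gamma\lambda<1$, the right side converges uniformly as $m\to\infty$. Hence $W$ is $C^1$ in $x$ with bounded gradient, and (3) holds.

Lemmas 2 and 3 now give $g^*=g^\pi+\mathcal K(D^\top g^\pi)$ at $z=\pi(s)$. Since $\|g^\pi\|\le\|g^\pi\|_\infty$,
$$\|g^*\|\le(1+bCLc_\lambda)\,\|g^\pi\|_\infty^{1-\iota}\|g^\pi\|^\iota.$$
Lemma 1 completes the proof. ∎

### B.3 Proof of Theorem 2

Write $\tilde s=(x+\tau\zeta,y)$, so that $Z=\hat\pi(\tilde s)$. Constants in $O(\cdot)$ are of the type $c$ and are uniform in $s$.

**Step I: Smoothing the greedy value.** The function $\hat V$ is Lipschitz in $x$, so it is differentiable almost everywhere. At such points $\nabla\hat V(s)=\nabla_x\bar Q(s,\hat\pi(s))$, because $\hat V-\bar Q(\cdot,\hat\pi(s))$ is minimized at $s$.

Let $V_\tau(s)=\mathbb E\hat V(\tilde s)$. Smoothness of $\bar Q$ and the condition $\nabla_z\bar Q(\tilde s,Z)=0$ give
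$$V_\tau-\hat V=O(\tau\sqrt n),\quad\nabla V_\tau(s)=\mathbb E\nabla_x\bar Q(s,Z)+O(\tau\sqrt n),\quad\nabla_z\bar Q(s,Z)=O(\tau|\zeta|).\tag{8}$$

**Step II: Removing the accumulated error.** Let $e=\sum_t(\gamma\mathcal P)^t\varepsilon$, where $\mathcal P$ belongs to $\pi_\tau$. Then $\sup|e|\le c$ and $\|e\|\le\|\varepsilon\|/(1-\sqrt\gamma)$. Define
$$\bar e(s,z)=\mathbb E[e(s,A)\mid s,z],\qquad V(s)=V_\tau(s)-\mathbb E\bar e(s,Z).$$
Since $e=\varepsilon+\gamma\mathcal Pe$,
$$\mathcal BV=\bar Q-\bar e+\gamma\mathbb E[(V_\tau-\hat V)(S')\mid s,z].\tag{9}$$
The model is smooth, so the last term has gradient $O(\tau\sqrt n)$. For the same reason $\mathcal BV$ is smooth, and hence so is $\bar e$.

Differentiating the Gaussian density of $\tilde s$ gives
$$\nabla_x\big[\mathbb E\bar e(s,Z)\big]=\mathbb E[\nabla_x\bar e(s,Z)]+\tau^{-1}\mathbb E[\zeta\,\bar e(s,Z)].$$
Put $g=\nabla_z\mathcal BV$. Combining the last identity with (8) and (9),
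$$\nabla V(s)=\mathbb E\nabla_x\mathcal BV(s,Z)-\tau^{-1}\mathbb E[\zeta\bar e]+O(\tau\sqrt n),$$
$$g(s,Z)=-\nabla_z\bar e(s,Z)+O\big(\tau(|\zeta|+\sqrt n)\big).$$

**Step III: Propagation.** The function $V^*=\Delta+\mathcal BV^*$ is $C^1$ in $x$ with bounded gradient. So Lemma 2 applies to $W=V^*-V$, for which $U=V^*-\mathcal BV$. With Step II it yields
$$\nabla W=u_1+u_2+\gamma\mathbb E[M^\top\nabla W(S')\mid s],$$
where
$$u_1=O(\tau\sqrt n),\qquad u_2(s)=\mathbb E\big[\tau^{-1}\zeta\bar e-K^\top\nabla_z\bar e\mid s\big].$$
Cauchy–Schwarz in each unit direction, together with (1), gives $|u_2(s)|\le(c/\tau)\,\mathbb E[e^2\mid s]^{1/2}$. Thus $\|u_2\|_\infty\le c/\tau$ and $\|u_2\|\le c\|\varepsilon\|/\tau$. Likewise, $\|g\|\le c(\|\varepsilon\|+\tau\sqrt n)$.

We have $g^*=g+\mathcal Ku_1+\mathcal Ku_2$ and $\|\varepsilon\|\le c$. Lemma 3 therefore gives
$$\|g^*\|\le c\big(\tau\sqrt n+\|\varepsilon\|^\iota/\tau\big).$$
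Apply Lemma 1. ∎

### B.4 Proof of Theorem 3

By (1), $\sup|P_\theta V-P_{\theta'}V|\le c_1c_\pi|\theta-\theta'|\sup|V|$. Summing the discounted series shows that $V^\theta$ and $q^\theta$ are Lipschitz in $\theta$ in supremum norm, and that $\nu_\theta$ is Lipschitz in total variation. By (1) again, $\Gamma(\theta,s)=\partial_\theta\pi_\theta(s)^\top g^\theta(s)$ is bounded and Lipschitz in $\theta$, uniformly in $s$.

Let $\mathcal J=(1-\gamma)J$. The performance difference identity reads
$$\mathcal J(\theta')-\mathcal J(\theta)=\mathbb E_{\nu_{\theta'}}\big[\mathcal BV^\theta(S,\pi_{\theta'}(S))-\mathcal BV^\theta(S,\pi_\theta(S))\big].$$
It gives $\nabla\mathcal J=\mathbb E_{\nu_\theta}\Gamma$, which is Lipschitz. Choose a Lipschitz constant $L_J$ large enough that also $|\nabla\mathcal J|\le L_JD_\Theta$.

**Lemma 4.** *Let $\vartheta_t$ be $\theta_t$ or $(\theta_t,w_t)$. Let $\psi(\vartheta,s)$ be bounded and Lipschitz in $\vartheta$, uniformly in $s$. Conditionally on the history at time $t_0$,*
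$$\Big|\sum_{t=t_0}^{t_1-1}\mathbb E\big[\psi(\vartheta_t,S_t)-\nu_{\theta_t}\psi(\vartheta_t,\cdot)\big]\Big|\le c\Big(1+\sum_{t=t_0}^{t_1-1}\mathbb E|\vartheta_{t+1}-\vartheta_t|\Big).$$

*Proof.* Center $\psi$ so that its mean under $\nu_\theta$ is zero. The function $\hat\psi=\sum_j\gamma^jP_\theta^j\psi$ is bounded, is Lipschitz in $\vartheta$, and has mean zero under $d_0$. The stream moves with kernel $\gamma P_{\theta_t}+(1-\gamma)d_0$. Therefore
$$\mathbb E\psi(\vartheta_t,S_t)=\mathbb E\big[\hat\psi(\vartheta_t,S_t)-\hat\psi(\vartheta_t,S_{t+1})\big].$$
Replace $\vartheta_t$ by $\vartheta_{t+1}$ in the last term, paying the Lipschitz error, and telescope. ∎

**Step I: The actor becomes stationary.** Let $\hat\theta(\theta)$ maximize $\mathcal J(\theta')-L_J|\theta'-\theta|^2$ over $\theta'\in\Theta$. Let $\mathcal E(\theta)$ be the maximum value, and put $d(\theta)=\hat\theta-\theta$. The objective is $L_J$-strongly concave, so $\hat\theta$ is 2-Lipschitz. Its optimality condition is
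$$\langle\nabla\mathcal J(\hat\theta)-2L_Jd,\ \theta'-\hat\theta\rangle\le0\quad\text{for all }\theta'\in\Theta.$$
Taking $\theta'=\theta$ gives $\langle\nabla\mathcal J(\theta),d\rangle\ge L_J|d|^2$. For general $\theta'$, splitting $\theta'-\theta=d+(\theta'-\hat\theta)$ gives
$$\langle\nabla\mathcal J(\theta),\theta'-\theta\rangle\le4L_JD_\Theta|d|.\tag{10}$$

Write $d_t=d(\theta_t)$ in this proof. Projection is non-expansive, so
$$\mathcal E(\theta_{t+1})\ge\mathcal E(\theta_t)+2L_J\alpha_\pi\langle d_t,h_t\rangle-L_J\alpha_\pi^2|h_t|^2.$$
Given the history, $h_t$ has bounded second moment and mean $\Gamma(\theta_t,S_t)+\beta_t$. By (1), the bias satisfies $\overline{\mathbb E}|\beta_t|^2\le(c_\pi c_1\epsilon_Q)^2$.

Sum over $t$ and apply Lemma 4 to $\langle d(\theta),\Gamma(\theta,s)\rangle$. We obtain
$$L_J\overline{\mathbb E}|d_t|^2\le\overline{\mathbb E}\,|d_t||\beta_t|+c\big(\tfrac1{\alpha_\pi T}+\alpha_\pi\big).$$
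Young's inequality then gives
$$L_J\overline{\mathbb E}|d_t|\le c_\pi c_1\epsilon_Q+c\sqrt{\tfrac1{\alpha_\pi T}+\alpha_\pi}.\tag{11}$$

**Step II: Stationarity gives optimality.** Expanding the square, for every $\theta'\in\Theta$,
$$\|g^\theta\|^2\le\big\|g^\theta-\kappa\,\partial_\theta\pi_\theta(\theta'-\theta)\big\|^2+2\kappa\langle\nabla\mathcal J(\theta),\theta'-\theta\rangle.$$
Choose the minimizing $\theta'$ and use (10) and (11). This bounds $\overline{\mathbb E}\|g^{\theta_t}\|^2$ by the parenthesis in Theorem 3. Theorem 1 and Jensen's inequality give the first claim.

**Step III: The TD critic tracks.** Divide time into blocks of length $B=\lceil\sqrt T\rceil$. In a block, let $\bar w\in\mathcal W$ be the best on-policy fit to $q^\theta$ at the block's first step. Put $E=\phi^\top w-q^\theta$ and $\bar E=\phi^\top\bar w-q^\theta$.

Given $(S_t,A_t)$ and the history, the TD error has mean $-(I-\gamma\mathcal P)E$. Under the occupancy, the mean inner product of the update direction with $w-\bar w$ is therefore
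$$-\langle E-\bar E,(I-\gamma\mathcal P)E\rangle\le-\frac{1-\sqrt\gamma}2\|E\|^2+\frac2{1-\sqrt\gamma}\|\bar E\|^2.$$
The fitting loss is Lipschitz in $\theta$, uniformly in $w$. So within the block, $\|\bar E\|^2$ exceeds the current best loss by at most $c\alpha_\pi B$ in expectation.

Now expand $|w_{t+1}-\bar w|^2$, telescope over the block, and apply Lemma 4:
$$\sum_t\mathbb E\|E_t\|^2\le\frac4{(1-\sqrt\gamma)^2}\sum_t\mathbb E\min_{w\in\mathcal W}\|\phi^\top w-q^{\theta_t}\|^2+c\Big(\frac1{\alpha_Q}+\alpha_QB+\alpha_\pi B^2\Big).$$
A second use of Lemma 4 replaces $\|E_t\|^2$ by $E_t(S_t,A_t)^2$ at cost $c(1+\alpha_QB)$. There are $O(\sqrt T)$ blocks, each with error at most $cT^{1/4}$. Hence
$$\epsilon_Q^2\le\frac{4\epsilon_\phi^2}{(1-\sqrt\gamma)^2}+cT^{-1/4}.\qquad∎$$

### B.5 Proof of Theorem 4

Let $\mathsf P^*(\cdot\mid s,a)$ be the true law of the reward and next state. Let $\hat{\mathsf P}_j$ be the posterior average in episode $j$. Averaging preserves smoothness, so the optimal critic of $\hat{\mathsf P}_j$ satisfies the hypotheses of Theorem 2 with uniform constants.

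Its Bellman error $\varepsilon_j(s,a)$ is the difference between the means of one bounded function under $\hat{\mathsf P}_j$ and $\mathsf P^*$. Pinsker's inequality gives
$$\varepsilon_j(s,a)^2\le c\,\mathrm{KL}\big(\mathsf P^*(\cdot\mid s,a)\,\|\,\hat{\mathsf P}_j(\cdot\mid s,a)\big).$$

The last state-action pair of an episode is distributed according to the actor's occupancy. At each update, the log posterior weight of the true model increases by $\log(d\mathsf P^*/d\hat{\mathsf P}_j)$, whose conditional mean is this divergence. The total increase is at most $\log|\mathcal M|$. Hence $\sum_j\mathbb E\|\varepsilon_j\|^2\le c\log|\mathcal M|$.

By Theorem 2 and Jensen's inequality, the average expected gap is at most
$$c\big(n\tau^2+(\log|\mathcal M|/N)^\iota/\tau^2\big).$$
Substitute the value of $\tau$. ∎

### B.6 Proof of Proposition 1

Take $n=1$, a clock, $x_0=0$, $x'=\lambda x+a$, $r=-a^2/2$ and $\eta=0$. Let $a=z+\sigma\xi$, with $\xi$ as in Sec. 6 and $\sigma>0$ arbitrary. Then $\Delta=z^2/2$, $K=0$ and $b=C=\mu=1$.

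Given numbers $h_t$ that vanish for $t\ge H$, define
$$z_t=-h_t-L\sum_{j\ge1}\gamma^j\lambda^{j-1}h_{t+j},\qquad x_{t+1}=\lambda x_t+z_t.$$
Let $\pi(x,t)=z_t-L\sin(x-x_t)$ for $t<H$, and let $\pi=0$ afterwards. Choose $\mathcal Z$ to contain the range of $\pi$. For $t<H$ we have $D=L\cos(x-x_t)$.

Here $W_m=W$ for $m\ge H$, and $g^\pi$ vanishes from time $H$ on. So for every $\lambda$, Lemma 2 and (7) give
$$-\pi(S_t)=g^\pi(S_t)+\sum_{j\ge1}\gamma^j\lambda^{j-1}\mathbb E\big[(Dg^\pi)(S_{t+j})\mid S_t\big].$$
As $\sigma\to0$, the states before time $H$ converge uniformly to $x_t$. Backward induction then shows that $g^\pi(S_t)\to h_t$ uniformly. The gap converges to $\frac12\sum_t\gamma^tz_t^2$.

For part 1, take $h_t=\gamma^{-t/2}$ for $t<H$. Then $\gamma^{t/2}|z_t|\to1+Lc_\lambda$ as $H-t\to\infty$. So the ratio of the gap to $\|g^\pi\|^2$ tends to $\Lambda$ as $H\to\infty$.

For parts 2 and 3, take $h_t=\mathbf 1\{t=m\}$ with $m\ge1$. In the limit, $\|g^\pi\|_\infty=1$ and $\|g^\pi\|^2=(1-\gamma)\gamma^m$. The limiting gap is at least $z_0^2/2=L^2(\gamma\lambda)^{2m}/(2\lambda^2)$. In part 2 we have $(\gamma\lambda)^{2m}=(\gamma^m)^\iota$, and in part 3 we have $(\gamma\lambda)^{2m}\ge1$. Let $m\to\infty$. ∎

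### B.7 Proof of Theorem 5

For a reaching task, put $\Psi(w)=\frac12|w|^2-\gamma\,\mathbb EV^*(w+\sigma\xi)$.

**Lemma 5.** *A reaching task has expansion at most $\lambda$ if and only if $\nabla^2\Psi\succeq I/\lambda$. In that case Assumptions 1–3 hold with $b=C=1$, $\mu=1/\lambda$ and $|K|\le1+\lambda$. Every reaching task is smooth, has $c_1=O(n^2)$ and its other regularity constants polynomial in $n$, and attains its optimal outputs in $\mathcal Z$. Mixtures of reaching tasks are reaching tasks.*

*Proof.* The noise density is $C^2$, and each coordinate has finite Fisher information. This gives (1) and smoothness with the stated constants. Mixing tasks only averages $\rho$.

Value iteration shows that $V^*$ is $R$-Lipschitz. So the maximizers of $-\frac12|z|^2+\gamma\mathbb EV^*(x+z+\sigma\xi)$ over $\mathbb R^n$ satisfy $|z|\le R$ and lie in $\mathcal Z$. Equivalently, $\mathcal T(x)=x+z^*(x)$ maximizes $\langle x,w\rangle-\Psi(w)$ over $\mathbb R^n$. In particular, $\nabla\Psi(\mathcal T(x))=x$.

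If $\nabla^2\Psi\succeq I/\lambda$, then $\mathcal T=(\nabla\Psi)^{-1}$ is $\lambda$-Lipschitz. Conversely, suppose that $\mathcal T$ is $\lambda$-Lipschitz. It differs from the identity by a bounded continuous map, so it is onto by Brouwer's theorem. Thus $\Psi$ has a supporting hyperplane at every point and is convex. Its gradient has a $\lambda$-Lipschitz inverse, so $\nabla^2\Psi\succeq I/\lambda$.

Let $\Psi^*$ be the convex conjugate and put $w=x+z$. Then $\Delta=\Psi(w)+\Psi^*(x)-\langle x,w\rangle$. Strong convexity gives Assumption 2. Let $\Sigma\succeq I/\lambda$ be the average of $\nabla^2\Psi$ over the segment from $\mathcal T(x)$ to $w$. Then
$$\nabla_z\Delta=\nabla\Psi(w)-x=\Sigma(w-\mathcal T(x)),\qquad\nabla_x\Delta=\nabla_z\Delta+\mathcal T(x)-w=(I-\Sigma^{-1})\nabla_z\Delta.$$
Both gradients are continuous and bounded. So $K=\Sigma^{-1}-I$ satisfies (2), and $M=\Sigma^{-1}$ has norm at most $\lambda$. ∎

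**Step I: The upper bound.** Constants in $O(\cdot)$ now depend only on $\gamma$, $c_0$ and $\lambda$. Let $H=\lceil6\log n/\log(1/\gamma)\rceil$. At clock value $j<H$ the actor outputs a parameter block $\theta^{(j)}$ with $|\theta^{(j)}|\le R$. Afterwards it outputs zero. Then $c_\pi=1$, $L=O(1)$ and $D_\Theta=O(\sqrt H)$.

This actor ignores $x$. So the first two $x$-derivatives of $V^\theta$ are bounded by $R$, and for $j<H$,
$$g^\theta(x,j)=-\theta^{(j)}+\gamma\,\mathbb E\nabla V^\theta(x+\theta^{(j)}+\sigma\xi,\ j+1).$$
The same formula holds for $j\ge H$ with $\theta^{(j)}=0$. In particular, $G\le2R$. Under $\nu_\theta$, the state at clock $j$ lies within $j\sigma\sqrt n$ of $\bar x_j=\sum_{i<j}\theta^{(i)}$.

For the actor error, take $\kappa=1$ and $\theta'^{(j)}=\theta^{(j)}+g^\theta(\bar x_j,j)$. The last display shows that $\theta'\in\Theta$. Hence $\epsilon_\pi^2=O(\sigma^2n+\gamma^H)=O(n^{-3})$.

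For the critic, use one block of features $(1,x,a)$ for each $j<H$. Set the features to zero on the unreachable set $|x|>(R+2)H$, and rescale them so that $|\phi|\le1$. A ball $\mathcal W$ of radius $O(H^3)$ contains the first-order Taylor expansions of $q^\theta$ at the points $(\bar x_j,\theta^{(j)})$. Their error at clock $j$ is $O((j+1)^2\sigma^2n)$. Hence $\epsilon_\phi^2=O(\sigma^4n^2+\gamma^H)=O(n^{-6})$.

The parenthesis in Theorem 3 is therefore $O(\sqrt H/n)+\mathrm{poly}(n)\,T^{-1/8}$. This proves (a).

**Step II: The hard family.** Let $\beta=(1-\gamma)/\gamma$. Choose a $C^2$ function $\chi$ that is constant for large $|u|$, has $\chi''\le\beta$, and satisfies
$$\chi(u)=\tfrac\beta2(u+1)^2\quad\text{for }|u+1|\le3/\gamma.$$
For $v\in\{\pm n^{-1/2}\}^n$, let $\bar\chi(u)=\mathbb E\chi(u+\sigma\langle v,\xi\rangle)$. By symmetry of the noise, $\bar\chi$ does not depend on $v$. Define
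$$m(u)=\max_{z\in\mathbb R}\big[\gamma\bar\chi(u+z)-\tfrac12z^2\big],\qquad\rho_v(x)=(\chi-m)(\langle v,x\rangle)+\tfrac12\sigma^2\mathbb E|\xi|^2.$$

The maximized function has second derivative at most $\gamma\beta-1=-\gamma$. So $m$ is $C^2$ with $|m'|\le\sup|\chi'|$ and $|m''|\le\sup|\chi''|$. Thus $\rho_v$ defines a reaching task for some $c_0\ge\sup|\chi'|$ that depends only on $\gamma$.

By construction, $\chi(\langle v,x\rangle)$ is a bounded solution of the Bellman optimality equation, so it equals $V^*$. Therefore $J^*=\beta/2$ and $\nabla^2\Psi\succeq\gamma I$. By Lemma 5, the expansion is at most $1/\gamma$.

For $|u|\le1$, the maximizer satisfies $u+z+1=(u+1)/\gamma$. Since $|\sigma\langle v,\xi\rangle|\le1$, only the quadratic part of $\chi$ is involved. Direct substitution gives
$$m(u)=\chi(u)+\tfrac12\gamma\beta\sigma^2\mathbb E\xi_1^2.$$
So on the slab $|\langle v,x\rangle|\le1$, the reward $\rho_v$ equals a constant $\rho_0\in[0,n^{-3}]$ that does not depend on $v$.

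**Step III: The reward stays hidden.** Draw $v$ uniformly. Run the algorithm for $T$ steps on the null task $\rho\equiv\rho_0$. This run is independent of $v$.

Now let $H=\lceil n^{1/3}\rceil$. At any step, the clock is at least $H$ with probability at most $\gamma^H$. Otherwise $|x|\le(R+2)H$. By Hoeffding's inequality, the state lies outside the slab with probability at most
$$\delta_n=\gamma^H+2\exp\Big(-\frac n{2(R+2)^2H^2}\Big)=\exp(-\Omega(n^{1/3})).$$

Couple the runs on the null task and on task $v$ by using the same randomness. They coincide until the state first leaves the slab. So their outputs agree with probability at least $1-T\delta_n$.

The dynamics do not depend on $v$. By the same estimate, the occupancy of the null output has expected mass at most $\delta_n$ outside the slab. The expected return of the algorithm's output on task $v$ is therefore at most
$$\frac{n^{-3}+c_0(T+1)\delta_n}{1-\gamma}.$$
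For small $c'$, large $n$ and $T\le\exp(c'n^{1/3})$, this is at most $\beta/4$. Since $J^*=\beta/2$, some $v$ has expected gap at least $\beta/4=(1-\gamma)/(4\gamma)$. ∎
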